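\documentclass{amsart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage{hyperref}

\def\ZZ{{\mathbb Z}}
\def\RR{{\mathbb R}}
\def\TT{{\mathbb T}}
\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\def\vv{{\mathbf v}}
\def\one{{\mathbf 1}}
\def\bP{{\mathbf P}}
\def\cV{{\mathcal V}}
\def\cP{{\mathcal P}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\cN{{\mathcal N}}
\def\cR{{\mathcal R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{Assumption}[theorem]{Assumption}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Detecting a sinusoid in unknown colored noise]{The detection limit for a sinusoid in Gaussian noise with unknown Lipschitz log-spectrum, and when Thomson's multitaper F-test attains it}
\author{Claude}
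\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider detecting one complex sinusoid of unknown frequency from $N$ samples, in stationary circular Gaussian noise whose log spectral density is unknown and $L$-Lipschitz. Suppose $L\log N/N\to\ell$. For $\ell<\pi^2$, we prove that the minimax detection limit for the local signal-to-noise ratio is $\Psi(\ell)\log N$, with $\Psi$ explicit and $\Psi(0)=1$. For $\pi^2<\ell<\infty$, spectral leakage makes the limit jump to $\exp(N^{1-\pi^2/\ell+o(1)})$. A suitably tuned Thomson's multitaper $F$-test attains the limit when $L=o(\sqrt N)$. When $\sqrt N\lesssim L=o(N/\log N)$, it is suboptimal for every bandwidth and every number of tapers, if it is run at a nominal level of at most $1/N$ per frequency and is required to flag the true frequency. A weighted $F$-test with data-dependent tapers attains the limit for every $\ell<\pi^2$.
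\end{abstract}

\maketitle

\section{Introduction}

Thomson's multitaper $F$-test \cite{thomson82,pw} is a standard tool for finding a sinusoid in noise of unknown color. It is built from the discrete prolate spheroidal sequences (DPSS) of Slepian \cite{slepian}, whose role is to keep the strong parts of the noise spectrum from leaking into the weak parts. In this paper, we determine how weak a sinusoid can be and still be detected by some test when the noise spectrum is unknown and may have a very large dynamic range. We then determine when Thomson's test reaches this limit.

Let $\vv_0,\ldots,\vv_{N-1}\in\RR^N$ be the orthonormal DPSS of length $N$ and bandwidth $W\in(0,1/2)$, and put $U_k(0):=\sum_j\vv_{k,j}$. For a time series $X_0,\ldots,X_{N-1}$, write $\hat X_k(f):=\sum_j\vv_{k,j}X_je^{-i2\pi jf}$. With $2\le K\le N$ tapers, the $F$-statistic is
\[
T(f):=\frac{(K-1)|\tilde\mu(f)|^2\sum_{k<K}U_k(0)^2}{\sum_{k<K}|\hat X_k(f)-U_k(0)\tilde\mu(f)|^2}\,,\qquad
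\tilde\mu(f):=\frac{\sum_{k<K}U_k(0)\hat X_k(f)}{\sum_{k<K}U_k(0)^2}\,.
\]
The test {\em flags} the frequency $f$ when $T(f)$ exceeds a threshold $u$. In complex Gaussian white noise this has probability $(1+\frac{u}{K-1})^{1-K}\ge e^{-u}$. Hence the customary nominal level $1/N$ \cite{thomson90}, or any smaller one, gives $u\ge\log N$.

The numerator of $T$ is a periodogram computed with the {\em weighted taper} $w$, the unit vector proportional to $\sum_{k<K}U_k(0)\vv_k$. Wu \cite{wu} recently proved that, for $K$ slightly below $2NW$, the Fourier transform of $w$ is delta-like. It has the height $\sqrt N$ and the main lobe of the rectangular window, and yet it is polynomially small outside $[-W,W]$. This suggests that protection against unknown colored noise may cost no sensitivity at all. Our results say how far this is true.

Let $\TT:=\RR/\ZZ$, and let $|x|$ denote the distance from $x\in\TT$ to $0$. We observe
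\begin{equation}\label{model}
X_j=\mu e^{i2\pi j\nu}+Z_j\,,\qquad j=0,\ldots,N-1\,,
\end{equation}
where $\mu\in\mathbb C$ and $\nu\in\TT$ are unknown. The noise $Z$ is a centered stationary circular complex Gaussian sequence with spectral density $e^{V}$, and $V$ is an unknown element of
\[
\cV_L:=\{V:\TT\to\RR\,:\ |V(x)-V(y)|\le L|x-y|\}\,.
\]
The dynamic range of the noise can thus be as large as $e^{L/2}$. We let $L=L(N)$ grow with $N$, so that leakage remains visible in the limit. The {\em local signal-to-noise ratio} is
\[
\rho:=N|\mu|^2e^{-V(\nu)}\,.
\]
Write $\PP_{V,\mu,\nu}$ for the law of \eqref{model}, and $\PP_V$ when $\mu=0$. The minimax risk is
\[
\cR_N(L,\rho_0):=\inf_\phi\Big\{\sup_{V\in\cV_L}\PP_V(\phi=1)+\sup_{V\in\cV_L,\ \nu\in\TT,\ \rho\ge\rho_0}\PP_{V,\mu,\nu}(\phi=0)\Big\}\,,
\]
where $\phi$ ranges over all tests. Our first theorem locates the value of $\rho_0$ at which this risk falls from $1$ to $0$.

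\begin{theorem}\label{thm:limit}
Assume $L\log N/N\to\ell\in[0,\infty)$ as $N\to\infty$. Set $\Psi(0):=1$ and
\[
\Psi(\ell):=\frac{1+(\sqrt{2\ell}-1)e^{\sqrt{2\ell}}}{\ell}\qquad\mbox{for }\ell>0\,.
\]
Fix $r,\beta>0$.
\begin{itemize}
\item[(a)] If $\ell<\pi^2$, then
\[
\lim_{N\to\infty}\cR_N(L,r\log N)=\begin{cases}0&\mbox{when }r>\Psi(\ell),\\ 1&\mbox{when }r<\Psi(\ell).\end{cases}
\]
\item[(b)] If $\ell>\pi^2$, then
\[
\lim_{N\to\infty}\cR_N\big(L,\exp(N^\beta)\big)=\begin{cases}0&\mbox{when }\beta>1-\pi^2/\ell,\\ 1&\mbox{when }\beta<1-\pi^2/\ell.\end{cases}
\]
\end{itemize}
\end{theorem}

The function $\Psi$ is continuous and increasing, with $\Psi(\ell)=1+\frac23\sqrt{2\ell}+O(\ell)$ near $0$ and $\Psi(\pi^2)\approx29.8$. So the white noise limit $\log N$ survives exactly when $L=o(N/\log N)$. At the scale $N/\log N$, two separate obstructions appear. A narrow peak of the noise spectrum can imitate a sinusoid, and this produces $\Psi$. Leakage from distant frequencies adds nothing to the minimax limit while $\ell<\pi^2$. Beyond $\pi^2$ it hides sinusoids of stretched exponential strength, even from a test that knows $V$ and $\nu$.

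The second theorem concerns Thomson's test. We scan the oversampled grid $\cF:=\{k/M:\ 0\le k<M\}$, where $M:=N\lceil\log N\rceil$.

\begin{theorem}\label{thm:thomson}
Denote $\theta:=L/\sqrt N$.
\begin{itemize}
\item[(a)] Assume $\theta\to0$. Take $W=N^{-1/2}$, and let $K$ be the number of DPSS whose energy outside $[-W,W]$ is at most $N^{-2}e^{-L}$. Fix $1<r'<r$ and put $u=r'\log N$. Then
\[
\sup_{V\in\cV_L}\PP_V\Big(\max_{f\in\cF}T(f)>u\Big)\to0\,.
\]
Uniformly over $V\in\cV_L$, $\nu\in\TT$ and $\rho\ge r\log N$, the point of $\cF$ nearest to $\nu$ is flagged with probability tending to $1$.
\item[(b)] Assume $\liminf\theta>0$. Take $V(x)=L|x|$, $\nu=0$ and
\[
\rho=\big(1+c\min\{\theta,\theta^2\}\big)\log N\,,
\]
where $c>0$ is a sufficiently small absolute constant. When $N$ is sufficiently large, for every $W\in(0,1/2)$, $2\le K\le N$ and $u\ge\log N$,
\[
\PP_V(T(0)>u)+\PP_{V,\mu,0}(T(0)\le u)\ge\frac1{3e}\,.
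\]
\end{itemize}
\end{theorem}

Thus Thomson's test is asymptotically minimax, with the exact constant, for dynamic ranges up to $e^{o(\sqrt N)}$. When $\sqrt N\ll L\ll N/\log N$, it loses an unbounded factor in the sense of part (b), although the detection limit is still $\log N$. The test \eqref{test} that proves Theorem \ref{thm:limit}(a) closes this gap. It keeps the form of an $F$-test, but it uses $O(\log N)$ tapers at each frequency, with unequal weights, and it fits these tapers to a crude pilot estimate of $V$.

Testing for a hidden periodicity goes back to Fisher \cite{fisher} for white noise. For colored noise, see, for example, \cite{whittle,hannan,priestley}. The limit theory in \cite{davismikosch,linliu} covers non-Gaussian noise with a fixed spectral density that is bounded away from zero, and \cite{wuzhou} treats nonstationary noise. The closest optimality results known to us are those of Juditsky and Nemirovski \cite{jn} and of Cai, Eldar and Li \cite{cel}. They allow several sinusoids but assume white noise. The grid $\cF$ is taken from \cite{cel}. The idea of studying tapers on classes of spectra that grow with $N$ is due to Dahlhaus \cite{dahlhaus}, in the context of spectral estimation. We are not aware of an earlier sharp detection limit over such a class. Our results are restricted to the model \eqref{model}, our tests use the bound $L$, and we do not treat the critical value $\ell=\pi^2$.

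Section \ref{sec:background} collects background material and Section \ref{sec:lemmas} contains the technical lemmas. The two theorems are proved in Sections \ref{sec:limit} and \ref{sec:thomson}. The main idea is that, near a frequency $f$, the record behaves like a leakage-free record of an {\em effective length} $n_V(f)$, where $n_V-N$ is a smoothed conjugate function of $V'/(2\pi)$. We construct delta-like tapers of nearly this length by a Wiener--Hopf iteration. The effective length stays of order $N$ for all $V\in\cV_L$ when $\ell<\pi^2$. Where it is short, the test has to accept a larger false alarm probability. Zygmund's theorem on conjugate functions shows that such frequencies are rare enough, again under the condition $\ell<\pi^2$.

\section{Mathematical Background}\label{sec:background}

\subsection{A review of tapers and DPSS}

Write $c_k(m):=\int_\TT m(x)e^{-i2\pi kx}dx$ and $\|m\|_V^2:=\int_\TT|m|^2e^V$. We realize the noise as $Z_j=\int_\TT e^{i2\pi jx}e^{V(x)/2}d\mathsf B(x)$, where $\mathsf B$ is a circular complex Gaussian white noise on $\TT$. For a continuous function $m$ on $\TT$, set
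\[
Z[m]:=\int_\TT m\,e^{V/2}d\mathsf B\,,\qquad X[m]:=\mu\,m(\nu)+Z[m]\,.
\]
Then $Z[m]$ is circular Gaussian with variance $\|m\|_V^2$. Let $\cP_N$ be the span of $e^{i2\pi jx}$, $0\le j<N$. For $p\in\cP_N$ we have $X[p]=\sum_jc_j(p)X_j$. So $X[p]$ can be computed from the data, and it also makes sense for a random $p$. We call the elements of $\cP_N$ tapers. For other $m$, the variable $X[m]$ is only a tool for the analysis.

Let $e_x:=(e^{i2\pi jx})_{j=0}^{N-1}$, $\one:=e_0$, and $\Gamma(S):=\int_\TT S(x)e_xe_x^*dx$. The covariance matrix of $(Z_0,\ldots,Z_{N-1})$ is $\Gamma(e^V)$. The DPSS are the eigenvectors of the prolate matrix $\mathbf A:=\Gamma(1_{[-W,W]})$, with eigenvalues $1>\lambda_0>\cdots>\lambda_{N-1}>0$. The energy of a vector $v$ outside $[-W,W]$ is $\int_{|x|>W}|e_x^*v|^2dx=v^*(I-\mathbf A)v$, which equals $1-\lambda_k$ for $\vv_k$.

Let $\bP$ be the orthogonal projection onto the span of $\vv_0,\ldots,\vv_{K-1}$. Then $w=\bP\one/\|\bP\one\|$, and $\bP_\perp:=\bP-ww^*$ is a projection of rank $K-1$ with $\bP_\perp\one=0$. With $y_f:=(X_je^{-i2\pi jf})_{j=0}^{N-1}$, we have
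\begin{equation}\label{Tmatrix}
T(f)=(K-1)\frac{|w^*y_f|^2}{\|\bP_\perp y_f\|^2}\,.
\end{equation}

Put $a_j:=j(N-j)/2$ and $t_j:=j-(N-1)/2$. Let $\mathbf H$ be the symmetric matrix with quadratic form
\begin{equation}\label{Hform}
v^*\mathbf Hv=\sum_{j=1}^{N-1}a_j|v_j-v_{j-1}|^2+2\sin^2(\pi W)\sum_{j=0}^{N-1}t_j^2|v_j|^2\,.
\end{equation}
Since $a_j+a_{j+1}=\frac{N^2-1}4-t_j^2$, the matrix $\frac{N^2-1}4I-\mathbf H$ is Slepian's commuting tridiagonal matrix, with diagonal entries $t_j^2\cos(2\pi W)$ and off-diagonal entries $a_j$. By \cite{slepian},
\begin{equation}\label{slepianfacts}
\mathbf H\vv_k=E_k\vv_k\ \mbox{ with }\ 0\le E_0<\cdots<E_{N-1}\,,\qquad \vv_{k,N-1-j}=(-1)^k\vv_{k,j}\,.
\end{equation}

\subsection{Existing results used in the proofs}

The conjugate function of a smooth function $u$ on $\TT$ is
\[
\tilde u(x):=\int_0^{1/2}\big(u(x-s)-u(x+s)\big)\cot(\pi s)\,ds\,,
\]
so that $c_k(\tilde u)=-i\,\mathrm{sign}(k)c_k(u)$.

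\begin{theorem}\label{thm:classical}
The following statements hold.
\begin{itemize}
\item[(a)] If $u$ is real, $|u|\le1$ and $0<\alpha<\pi/2$, then $\int_\TT e^{\alpha|\tilde u|}\le2/\cos\alpha$ \cite[Chapter VII, (2.11)]{zygmund}.
\item[(b)] A real random variable $R$ with a log-concave density satisfies $\PP(R\ge\EE R)\ge1/e$ \cite{grunbaum}, \cite[Lemma 5.4]{lv}.
\end{itemize}
\end{theorem}

We also use some elementary facts about centered circular Gaussian variables. If $\xi$ has variance $\sigma^2$, then for all $s>0$ and $z\in\mathbb C$,
\begin{equation}\label{gauss}
\PP(|\xi|^2>s\sigma^2)=e^{-s}\qquad\mbox{and}\qquad\PP(|z+\xi|^2\le s\sigma^2)\le s\,.
\end{equation}
If a vector $\xi$ has covariance $\Sigma$, then $\|\xi\|^2$ is a sum of independent exponential variables, and $\EE e^{-\|\xi\|^2}=\det(I+\Sigma)^{-1}$. If $Q$ is a nonnegative Hermitian form, then tilting the law of $\xi$ by $e^{-Q(\xi)}$ gives a centered circular Gaussian law with covariance at most $\Sigma$.

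Below, $C$ denotes a positive constant that may change from line to line. It may depend on the fixed parameters of the argument. All constants, $o(\cdot)$ terms and limits of probabilities are uniform in $V\in\cV_L$, in $\mu$, and in all frequencies.

\section{Technical lemmas}\label{sec:lemmas}

Throughout this section we work with a smoothing scale $\delta=\delta(N)$ under the following assumption, and $N$ is sufficiently large.

\begin{Assumption}\label{ass}
The number $\epsilon\in(0,1/6)$ is fixed, $L=o(N)$, $\delta\to0$, and
\[
\epsilon N\delta\ge10\log N\,,\qquad \frac L{\pi^2}\Big(1+\log\frac1\delta\Big)\le(1-6\epsilon)N\,.
\]
\end{Assumption}

For $V\in\cV_L$, let $V_\delta$ be the convolution of $V$ with the Gaussian density of standard deviation $\delta$. Define an entire $1$-periodic function $G$ and the {\em effective length} $n_V$ by
\[
G(z):=\frac{c_0(V_\delta)}2+\sum_{k\ge1}c_k(V_\delta)e^{i2\pi kz}\,,\qquad
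n_V(x):=N+\frac1{2\pi}\widetilde{V_\delta'}(x)\,.
\]
On the real line, $2\re G=V_\delta$ and $\im G'=\pi(n_V-N)$. The function $n_V/N$ plays the role of the equilibrium density in the theory of Christoffel functions with varying weights \cite{totik}, although we use no result from that theory.

\begin{lemma}\label{lem:length}
For $V,V_1\in\cV_L$ and real $x,f$, the following hold with absolute constants:
\begin{itemize}
\item[(a)] $n_V(x)\ge6\epsilon N$;
\item[(b)] $|n_V(x)-n_V(f)|\le CL|x-f|/\delta$;
\item[(c)] $\|n_V-n_{V_1}\|_\infty\le C\|V-V_1\|_\infty/\delta$;
\item[(d)] $\re G(x+iy)=\frac12V(x)-\pi y\,(n_V(x)-N)+O(L\delta)$ for $|y|\le\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $|V_\delta-V|\le L\delta$, $|V_\delta'|\le L$ and $|V_\delta''|\le L/\delta$. Since $\cot(\pi s)\le1/(\pi s)$,
\[
|n_V-N|\le\frac1{2\pi}\int_0^{1/2}2L\min\Big\{1,\frac s\delta\Big\}\frac{ds}{\pi s}\le\frac L{\pi^2}\Big(1+\log\frac1\delta\Big)\,,
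\]
which gives (a).

For $|y|\le\delta$, we have $G'(\cdot+iy)=V*k_y$, where
\[
c_j(k_y)=\delta^{-1}m_{y/\delta}(\delta j)\,,\qquad m_t(s):=i2\pi s_+e^{-2\pi^2s^2-2\pi st}\,.
\]
The functions $m_t$ and $m_t'$ are bounded in $L^2(\RR)$ uniformly for $|t|\le1$, so the inverse Fourier transforms of $m_t$ are bounded in $L^1(\RR)$. After dilation and periodization we get $\|k_y\|_{L^1(\TT)}\le C/\delta$. This proves (c), by linearity. It also gives $|G''(x+iy)|=|V'*k_y(x)|\le CL/\delta$. Claim (b) follows, and (d) is Taylor's formula for $G$ at $x$.
\end{proof}

Next we define the ideal tapers. Set
\[
\tau:=\sqrt{\frac{\delta}{\epsilon N}}\,,\qquad\chi(z):=\sum_{k\in\ZZ}e^{-(z+k)^2/\tau^2}\,.
\]
Note that $\tau\to0$, $N\tau\to\infty$, and $L\delta+L^2\tau^2=o(N\delta)$. For $x\in\TT$ and $s\ge0$,
\begin{equation}\label{chi}
\chi(x)\le Ce^{-|x|^2/\tau^2}\le Ce^{s^2\tau^2/4-s|x|}\,,\qquad|\chi(x\pm i\delta)|\le e^{\epsilon N\delta}\chi(x)\,,
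\end{equation}
and $\chi(x)=1+o(1)$ when $|x|=o(\tau)$. For $1\le n\le N$, let $J_n$ be the set of $n$ consecutive integers starting at $\lfloor(N-n)/2\rfloor$, and put
\[
d_n(z):=\frac1{\sqrt n}\sum_{j\in J_n}e^{i2\pi jz}\,,\qquad\psi_{n,f}(z):=\chi(z-f)\,d_n(z-f)\,.
\]
The function $\psi_{n,f}$ has the main lobe of a rectangular window of length $n$ and Gaussian decay away from $f$, but it does not belong to $\cP_N$. The next lemma is the key step. It replaces $\psi_{n,f}$ by a true taper, with an error that is small relative to the noise spectrum at every frequency.

\begin{lemma}[Delta-like tapers adapted to a spectrum]\label{lem:taper}
Let $V\in\cV_L$, $f\in\TT$ and $1\le n\le\min\{N,\,n_V(f)-\epsilon N\}$. There is a taper $p=p_{V,n,f}\in\cP_N$ such that
\[
|p(x)-\psi_{n,f}(x)|\le e^{-\epsilon N\delta}\,e^{(V(f)-V(x))/2}\qquad\mbox{for all }x\in\TT\,.
\]
\end{lemma}

The proof uses the alternating projections of the finite section method for Wiener--Hopf equations, as in Baxter \cite{baxter}. Here the iteration contracts because the effective length is positive, and no bound on the dynamic range is needed.

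\begin{proof}
Write $\psi=\psi_{n,f}$, $g=e^G$, and
\[
\Theta(z):=e^{i2\pi Nz}\,g(z)\big/\,\overline{g(\bar z)}\,.
\]
These functions are entire and $1$-periodic, and $|\Theta|=1$ on $\RR$. Let $\Pi_-$ and $\Pi_+$ keep the Fourier coefficients with $k<0$ and $k\ge0$, respectively. Shifting the contour in the formula for $c_k(F)$ and summing a geometric series gives
\begin{equation}\label{shift}
\|\Pi_\mp F\|_\infty\le\delta^{-1}\sup_{x\in\RR}|F(x\pm i\delta)|\,,
\end{equation}
whenever $F$ is periodic, analytic between $\RR$ and $\RR\pm i\delta$, and continuous up to these lines. Here $\delta^{-1}\le N$.

By Lemma \ref{lem:length}(a) and (d),
\begin{equation}\label{Theta}
|\Theta(x+i\delta)|=|\Theta(x-i\delta)|^{-1}=e^{-2\pi\delta n_V(x)+O(L\delta)}\le N^{-10}\,.
\end{equation}
By Lemma \ref{lem:length}(d) and \eqref{chi}, both $|(g\psi)(x+i\delta)|$ and $|(g\psi/\Theta)(x-i\delta)|$ are at most
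\[
\sqrt N\,e^{\epsilon N\delta}\chi(x-f)\max_{j\in J_n}\exp\Big(\frac{V(x)}2-\pi\delta\big(n_V(x)-|2j-N|\big)+CL\delta\Big)\,.
\]
For $j\in J_n$ we have $|2j-N|\le n+1\le n_V(f)-\epsilon N+1$. By Lemma \ref{lem:length}(b), replacing $V(x)$ and $n_V(x)$ by $V(f)$ and $n_V(f)$ costs a factor $e^{CL|x-f|}$. Moreover, $\chi(x-f)e^{CL|x-f|}\le e^{o(N\delta)}$ by \eqref{chi}. Since $\pi-1>2$, we obtain
\begin{equation}\label{source}
\max\big\{|(g\psi)(x+i\delta)|,\ |(g\psi/\Theta)(x-i\delta)|\big\}\le\sqrt N\,e^{V(f)/2-2\epsilon N\delta}\,.
\end{equation}

Consider the Banach space of pairs $(\alpha_-,\alpha_+)$ of continuous functions on $\TT$ with $\Pi_\pm\alpha_\pm=\alpha_\pm$, normed by $\|\alpha_-\|_\infty+\|\alpha_+\|_\infty$. The function $\alpha_+$ extends analytically to the upper half-plane and $\alpha_-$ to the lower one, with the same sup norms. By \eqref{shift} and \eqref{Theta}, the map
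\[
(\alpha_-,\alpha_+)\mapsto\Big(\Pi_-(g\psi-\Theta\alpha_+),\ \Pi_+\big((g\psi-\alpha_-)/\Theta\big)\Big)
\]
is a contraction with ratio at most $N^{-9}$. By \eqref{source}, its fixed point satisfies
\[
\|\alpha_-\|_\infty+\|\alpha_+\|_\infty\le4N^{3/2}e^{V(f)/2-2\epsilon N\delta}\,.
\]

Set $p:=\psi-(\alpha_-+\Theta\alpha_+)/g$. The fixed point equations say that $\Pi_-(gp)=0$ and $\Pi_+(e^{-i2\pi Nx}\bar gp)=0$. Since $1/g$ has only nonnegative frequencies, the first identity gives $c_k(p)=0$ for $k<0$. Since $1/\bar g$ has only nonpositive frequencies, the second gives $c_k(p)=0$ for $k\ge N$. Hence $p\in\cP_N$. Finally, $|g|\ge e^{(V-L\delta)/2}$ on $\RR$ and $4N^{3/2}e^{L\delta/2}\le e^{\epsilon N\delta}$, which yields the claimed bound.
\end{proof}

The fixed point depends continuously on $V$, so we may later insert a random $V$. We first apply the lemma to $V(x)=L|x|$, $n=1$ and $f=0$. Call the resulting taper $q$, and put $q_f:=q(\cdot-f)\in\cP_N$. We have
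\begin{equation}\label{q1}
\big||q(x)|-\chi(x)\big|\le e^{-\epsilon N\delta-L|x|/2}\,,
\end{equation}
and therefore
\begin{equation}\label{q2}
|q(x)|^2\le Ce^{L^2\tau^2-L|x|}\ \mbox{ for all }x\,,\qquad|q(x)|\ge\frac12\ \mbox{ for }|x|\le\frac1N\,.
\end{equation}
This one taper gives a crude picture of every spectrum in the class. Let $\cG:=\{k/N:\ 0\le k<N\}$.

\begin{lemma}\label{lem:pilot}
With probability tending to $1$, for all $f\in\cG$,
\[
|Z[q_f]|^2\le Ne^{L^2\tau^2}e^{V(f)}\qquad\mbox{and}\qquad|X[q_f]|^2\ge N^{-3}e^{V(f)}\,.
\]
\end{lemma}

\begin{proof}
By \eqref{q2} and the Lipschitz condition, $\|q_f\|_V^2$ lies between $e^{V(f)}/(CN)$ and $Ce^{L^2\tau^2}e^{V(f)}$. By \eqref{gauss}, the two inequalities fail at a given $f$ with probability at most $e^{-N/C}+CN^{-2}$. Sum over $f\in\cG$.
\end{proof}

The last lemma of this section shows that the ideal statistics behave like independent Fourier coefficients.

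\begin{lemma}\label{lem:white}
Assume in addition that $L\tau\to0$. Let $\epsilon N/2\le n\le N$, $f\in\TT$ and $f_k:=f+k/n$ for $|k|<n/2$. Then
\[
Z[\psi_{n,f_k}]=e^{V(f_k)/2}(\eta_k+\zeta_k)\,,
\]
where the $\eta_k$ are independent standard circular Gaussian variables and $\max_k\EE|\zeta_k|^2=o(1)$.
\end{lemma}

\begin{proof}
The functions $d_n(\cdot-f_k)$ are orthonormal in $L^2(\TT)$. Take $\eta_k:=\int d_n(x-f_k)\,d\mathsf B(x)$. Then
\[
\EE|\zeta_k|^2=\int_\TT\big|\chi(x)e^{(V(f_k+x)-V(f_k))/2}-1\big|^2\,|d_n(x)|^2dx\,.
\]
The first factor in the integrand is bounded, by \eqref{chi}. It is $o(1)$ for $|x|\le\sqrt{\tau/N}$, since $\sqrt{\tau/N}=o(\tau)$. As $|d_n(x)|^2\le1/(4n|x|^2)$, the integral of $|d_n|^2$ over the remaining set is $O((N\tau)^{-1/2})=o(1)$.
\end{proof}

\section{Proof of Theorem \ref{thm:limit}}\label{sec:limit}

We treat in turn the upper bound for $\ell<\pi^2$, the matching lower bound, and the case $\ell>\pi^2$.

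\subsection{A weighted $F$-test for $\ell<\pi^2$}

Let $r>\Psi(\ell)$. The risk is nondecreasing in $L$ and $\Psi$ is continuous. After slightly increasing $\ell$, we may therefore assume that $L=\ell N/\log N$ with $0<\ell<\pi^2$. Choose $h$ such that
\begin{equation}\label{choiceh}
2\ell<h^2<2\pi^2\qquad\mbox{and}\qquad\frac{1+(h-1)e^h}{\ell}<r\,.
\end{equation}
Then choose $\epsilon$, with $1/\epsilon$ an integer, so small that
\begin{equation}\label{choiceeps}
\frac\ell{\pi^2}<1-6\epsilon\qquad\mbox{and}\qquad a(1-6\epsilon)>1\,,\quad\mbox{where }a:=\frac{h^2}{2\ell(1+2\epsilon)}\,.
\end{equation}
Note that $a\ell<\pi^2$. Finally, take $\delta:=\omega\log N/N$ with $\omega:=\max\{10,6C\}/\epsilon$, where $C$ is the constant in Lemma \ref{lem:length}(c). Assumption \ref{ass} holds, and $L\tau\to0$.

The test has three steps.
\begin{enumerate}
\item Form the pilot estimate
\[
\hat V(x):=\max_{f\in\cG}\big\{\log|X[q_f]|^2-L|x-f|\big\}\,.
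\]
It belongs to $\cV_L$.
\item For each $f\in\cF$, let $\hat n(f)$ be the largest element of
\[
\cN:=\{\lfloor j\epsilon N\rfloor:\ j=1,\ldots,1/\epsilon\}
\]
that does not exceed $n_{\hat V}(f)-3\epsilon N$. It exists by Lemma \ref{lem:length}(a).
\item With $n=\hat n(f)$ and $f_k=f+k/n$, compute $\hat\xi_k:=X[p_{\hat V,n,f_k}]$ for $|k|\le hn/(2L)$. Flag $f$ when
\begin{equation}\label{test}
|\hat\xi_0|^2>\sum_{1\le|k|\le hn/(2L)}b_k|\hat\xi_k|^2\,,\qquad b_k:=e^{h-L|k|/n}-e^{L|k|/n}\,.
\end{equation}
\end{enumerate}
We reject the hypothesis $\mu=0$ when some $f\in\cF$ is flagged. The sum in \eqref{test} has $O(\log N)$ terms, and $0\le b_k\le e^h$. By Lemma \ref{lem:length}(b), for every $V_1\in\cV_L$,
\begin{equation}\label{nfk}
n_{V_1}(f_k)=n_{V_1}(f)+O(1/\delta)=n_{V_1}(f)+o(N)\,,
\end{equation}
so Lemma \ref{lem:taper} does provide the tapers in step (3).

We first remove the dependence of the tapers on the data. A strong sinusoid affects the pilot estimate, and we account for this through
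\[
V^\sharp(x):=\max\big\{V(x),\ \log|\mu|^2-L|x-\nu|\big\}\in\cV_L\,.
\]

\begin{lemma}\label{lem:replace}
With probability tending to $1$, for all $f\in\cF$ and all $k$ in step (3),
\[
\hat n(f)\ge\min\{N,n_{V^\sharp}(f)\}-6\epsilon N\qquad\mbox{and}\qquad\big|\hat\xi_k-X[\psi_{\hat n(f),f_k}]\big|\le N^{-2}e^{V^\sharp(f)/2}\,.
\]
\end{lemma}

\begin{proof}
We claim that, on the event in Lemma \ref{lem:pilot},
\begin{equation}\label{pilotbound}
\|\hat V-V^\sharp\|_\infty\le6\log N\,.
\end{equation}
By \eqref{q2}, $|X[q_f]|^2\le N^2e^{V^\sharp(f)}$ for $f\in\cG$, so $\hat V\le V^\sharp+2\log N$. Using the nearest point of $\cG$, we also get $\hat V\ge V-3\log N-1$. If $|\mu|^2\le N^2e^{V(\nu)}$, this implies $\hat V(\nu)\ge\log|\mu|^2-6\log N$. Otherwise, the point $f\in\cG$ nearest to $\nu$ satisfies $|X[q_f]|\ge|\mu|/2-|Z[q_f]|\ge|\mu|/4$, and the same lower bound for $\hat V(\nu)$ holds. Since $\hat V\in\cV_L$, we obtain \eqref{pilotbound}.

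By Lemma \ref{lem:length}(c) and the choice of $\omega$, we get $\|n_{\hat V}-n_{V^\sharp}\|_\infty\le\epsilon N$. This gives the first assertion, because consecutive elements of $\cN$ differ by at most $\epsilon N+1$. Together with \eqref{nfk}, it also gives $n:=\hat n(f)\le n_{V^\sharp}(f_k)-\epsilon N$. Thus both $\hat p:=p_{\hat V,n,f_k}$ and $p^\sharp:=p_{V^\sharp,n,f_k}$ are defined. Write $\psi=\psi_{n,f_k}$ and $D:=N^{-4}e^{V^\sharp(f_k)/2}$. By Lemma \ref{lem:taper} and \eqref{pilotbound}, both $|\hat p-\psi|$ and $|p^\sharp-\psi|$ are at most $De^{-V^\sharp/2}$. Hence
\[
|\mu|\,|\hat p(\nu)-\psi(\nu)|\le D\,,\qquad\|\hat p-p^\sharp\|_V\le2D\,,\qquad\|p^\sharp-\psi\|_V\le D\,.
\]

The variable $\sup_{p\in\cP_N}|Z[p]|^2/\|p\|_V^2$ is a sum of $N$ standard exponential variables, so it is at most $N^2$ with probability tending to $1$. The function $p^\sharp-\psi$ belongs to a deterministic family with $O(N\log^2N)$ members. By \eqref{gauss}, with probability tending to $1$ we have $|Z[m]|\le N\|m\|_V$ for every member $m$. On these events,
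\[
|X[\hat p]-X[\psi]|\le D+|Z[\hat p-p^\sharp]|+|Z[p^\sharp-\psi]|\le(1+3N)D\,.
\]
Since $|V^\sharp(f_k)-V^\sharp(f)|\le h/2$, the second assertion follows.
\end{proof}

\begin{lemma}[False alarms]\label{lem:size}
When $\mu=0$, the probability that some $f\in\cF$ is flagged tends to $0$.
\end{lemma}

\begin{proof}
Here $V^\sharp=V$. For deterministic $f\in\cF$ and $n\in\cN$, put
\[
\xi_k:=e^{-V(f)/2}Z[\psi_{n,f_k}]\,,\qquad Q:=\sum_{1\le|k|\le hn/(2L)}b_k|\xi_k|^2\,.
\]
On the event in Lemma \ref{lem:replace}, a flag at $f$ with $\hat n(f)=n$ implies $\sqrt Q\le|\xi_0|+N^{-1}$. It therefore implies the event
\[
\mathcal E_{f,n}:=\{Q\le(1+\epsilon)|\xi_0|^2+1\}\,.
\]

Let $s:=1/(1+2\epsilon)$. By Lemma \ref{lem:white}, the variance of $\xi_0$ is $1+o(1)$, and tilting by $e^{-sQ}$ does not increase it. As $s(1+\epsilon)<1$, Markov's and Jensen's inequalities give
\[
\PP_V(\mathcal E_{f,n})\le e\,\EE\big[e^{-sQ}e^{s(1+\epsilon)|\xi_0|^2}\big]\le C\,\EE e^{-sQ}\le C\det(I+\Sigma)^{-s}\,,
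\]
where $\Sigma$ is the covariance matrix of $(\sqrt{b_k}\,\xi_k)_{k\ne0}$. By Lemma \ref{lem:white} and the Cauchy--Schwarz inequality, $\Sigma$ differs from $\mathrm{diag}(b_ke^{V(f_k)-V(f)})$ by $o(\log N)$ in trace norm. The map $\Sigma\mapsto\log\det(I+\Sigma)$ is $1$-Lipschitz in trace norm on nonnegative matrices. Also,
\[
1+b_ke^{V(f_k)-V(f)}\ge1+b_ke^{-L|k|/n}=e^{h-2L|k|/n}\,.
\]
Consequently,
\[
\log\det(I+\Sigma)\ge\sum_{1\le|k|\le hn/(2L)}\Big(h-\frac{2L|k|}n\Big)-o(\log N)=\frac{h^2n}{2L}-o(\log N)\,,
\]
and so $\PP_V(\mathcal E_{f,n})\le N^{-an/N+o(1)}$.

By Lemma \ref{lem:replace}, we only need those $n\in\cN$ with $n\ge(1-6\epsilon)N-|n_V(f)-N|$. Put $v:=V_\delta'/L$, so that $|v|\le1$ and $\frac{\log N}N|n_V-N|=\frac\ell{2\pi}|\tilde v|$. Since $\cN$ has $1/\epsilon$ elements, the probability of a flag is at most
\[
o(1)+N^{-a(1-6\epsilon)+o(1)}\sum_{f\in\cF}\exp\Big(\frac{a\ell}{2\pi}|\tilde v(f)|\Big)\,.
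\]
By Lemma \ref{lem:length}(b), $\tilde v$ varies by $O(1/(M\delta))=o(1)$ between neighboring points of $\cF$. So the sum is at most $2M\int_\TT\exp(\frac{a\ell}{2\pi}|\tilde v|)$. Since $\frac{a\ell}{2\pi}<\frac\pi2$, Theorem \ref{thm:classical}(a) bounds this by $CM=N^{1+o(1)}$. The claim follows from \eqref{choiceeps}.
\end{proof}

\begin{lemma}[Power]\label{lem:power}
When $\rho\ge r\log N$, the point $f\in\cF$ nearest to $\nu$ is flagged with probability tending to $1$.
\end{lemma}

\begin{proof}
Since $\cN$ has boundedly many elements, it suffices to treat each $n\in\cN$ separately. We divide all statistics by $e^{V(\nu)/2}$, so that the squared amplitude becomes $\rho/N$. The errors in Lemma \ref{lem:replace} are then $O(N^{-2}\sqrt\rho)$.

Since $N|\nu-f|\to0$, we have $\chi(\nu-f)=1+o(1)$ and $|d_n(\nu-f)|^2=(1-o(1))n$. The identity $\sum_{k=0}^{n-1}|d_n(x-k/n)|^2=n$ then gives $\sum_{k\ne0}|\psi_{n,f_k}(\nu)|^2=o(n)$. So the sinusoid contributes a term of modulus $(1+o(1))\sqrt{\rho n/N}$ to $\hat\xi_0$, and it changes the square root of the right-hand side of \eqref{test} by $o(\sqrt\rho)$.

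The noise contributes $O_\PP(1)$ to $\hat\xi_0$. By Lemma \ref{lem:white} and the law of large numbers, the noise part of the right-hand side of \eqref{test} is at most
\[
\sum_kb_ke^{L|k|/n}+o_\PP(\log N)=\frac nL\int_0^h(e^h-e^s)\,ds+o_\PP(\log N)\,.
\]
The main term equals $\frac nN\cdot\frac{1+(h-1)e^h}{\ell}\log N$. By \eqref{choiceh}, it is smaller than $\rho n/N$ by a fixed factor. Hence \eqref{test} holds with probability tending to $1$.
\end{proof}

Note that the factor $n/N$ appears on both sides of the last comparison. This is why a short effective length costs no power. Lemmas \ref{lem:size} and \ref{lem:power} prove that $\cR_N(L,r\log N)\to0$.

\begin{remark}
The test also locates the sinusoid. If $r\log N\le\rho\le N$, then $V^\sharp=V$. By \eqref{chi}, for a large constant $C_1$ we have $|\mu\psi_{n,f_k}(\nu)|\le N^{-2}e^{V(f)/2}$ whenever $|f-\nu|\ge C_1\log N/N$. The proof of Lemma \ref{lem:size} applies to these $f$. So, with probability tending to $1$, every flagged frequency is within $C_1\log N/N$ of $\nu$.
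\end{remark}

\subsection{The matching lower bound}

The null spectrum will have many narrow peaks. Under the alternative, one peak is turned into a valley and a sinusoid is placed at its bottom. Tent-shaped perturbations and truncated second moments are classical in minimax testing \cite{ingster,lepski}. The additional work here is to control the dependence between the different alternatives.

\begin{lemma}\label{lem:lower}
Assume $L\log N/N\to\ell\in[0,\infty)$ and $r<\Psi(\ell)$. Then $\cR_N(L,r\log N)\to1$.
\end{lemma}

\begin{proof}
Let $h:=\sqrt{2\ell}$ and $\varphi(x):=(h/2-L|x|)_+$, so that $\varphi=0$ when $\ell=0$. Put $s:=\lceil\log^2N\rceil$, $m:=\lfloor N/s\rfloor$, and $\nu_j:=js/N$ for $1\le j\le m$. The functions $\varphi_j:=\varphi(\cdot-\nu_j)$ have disjoint supports, so
\[
V_0:=\sum_{j=1}^m\varphi_j\qquad\mbox{and}\qquad V_j:=V_0-2\varphi_j
\]
belong to $\cV_L$. Take $|\mu|^2=e^{-h/2}r\log N/N$, and write $\PP_0:=\PP_{V_0}$ and $\PP_j:=\PP_{V_j,\mu,\nu_j}$. Each $\PP_j$ with $j\ge1$ has $\rho=r\log N$.

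Let $\Gamma_0:=\Gamma(e^{V_0})\ge I$ and $u_x:=e^{V_0(x)/2}\Gamma_0^{-1/2}e_x$, so that $\int u_xu_x^*dx=I$. The vector $\Gamma_0^{-1/2}X$ is standard Gaussian under $\PP_0$. Under $\PP_j$ it has mean $v_j$ and covariance $\Sigma_j=I-\Delta_j$, where
\[
v_j:=\mu\Gamma_0^{-1/2}e_{\nu_j}\,,\qquad\Delta_j:=\int_\TT(1-e^{-2\varphi_j(x)})\,u_xu_x^*\,dx\,.
\]
The supports of the $\varphi_j$ are disjoint and the vectors $e_{\nu_j}$ are orthogonal. Hence
\begin{equation}\label{bessel}
0\le\Delta_j\le(1-e^{-h})I\,,\qquad\sum_j\Delta_j\le I\,,\qquad\sum_jv_jv_j^*\le(r\log N)I\,.
\end{equation}

We first bound the likelihood ratio $\Lambda_j:=d\PP_j/d\PP_0$. For a positive function $S$, the block matrix with diagonal blocks $\Gamma(S)$, $\Gamma(1/S)$ and off-diagonal blocks $I$ is nonnegative. Thus $\Gamma_0^{-1}\le\Gamma(e^{-V_0})$, and
\[
\|u_x\|^2\le\int_\TT|e_x^*e_y|^2e^{V_0(x)-V_0(y)}dy=(1+o(1))N\,.
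\]
The last equality holds because $|e_x^*e_y|^2/N$ is the Fej\'er kernel, $V_0$ is bounded and $L=o(N)$. It follows that
\begin{equation}\label{sizes}
\|v_j\|^2\le(1+o(1))re^{-h}\log N\qquad\mbox{and}\qquad\tr\Delta_j=O(\log N)\,.
\end{equation}
Under $\PP_j$, with a standard Gaussian vector $\xi$,
\[
\log\Lambda_j=\|v_j\|^2-\log\det\Sigma_j+2\re\big(v_j^*\Sigma_j^{1/2}\xi\big)-\xi^*\Delta_j\xi\,.
\]
By \eqref{sizes}, its variance is $O(\log N)$. Its mean is $\|v_j\|^2+\tr\Phi(\Delta_j)$, where $\Phi(t):=-t-\log(1-t)$ is convex. For each unit eigenvector $y$ of $\Delta_j$, apply Jensen's inequality to the probability measure $|u_x^*y|^2dx$, and then sum over an eigenbasis. For $\ell>0$ this gives
\[
\tr\Phi(\Delta_j)\le\int_\TT\Phi(1-e^{-2\varphi_j(x)})\|u_x\|^2dx\le(1+o(1))\frac NL\Big(\frac{h^2}2-h+1-e^{-h}\Big)\,.
\]
The definition of $\Psi$ is equivalent to
\[
\Psi(\ell)e^{-h}+\frac1\ell\Big(\frac{h^2}2-h+1-e^{-h}\Big)=1\,.
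\]
Since $r<\Psi(\ell)$, the mean of $\log\Lambda_j$ is at most $(1-2\gamma)\log N$ for some fixed $\gamma>0$. The same is true when $\ell=0$, since then $\Delta_j=0$ and $r<1$. Put $\Lambda_j':=\Lambda_j1_{\{\Lambda_j\le N^{1-\gamma}\}}$. By Chebyshev's inequality, $\EE_0\Lambda_j'\to1$ uniformly in $j$.

Next we bound mixed moments. Let $\mathbf M:=\Sigma_j^{-1}+\Sigma_k^{-1}-I$ and $b:=\Sigma_j^{-1}v_j+\Sigma_k^{-1}v_k$. A Gaussian integration gives
\[
\EE_0\Lambda_j\Lambda_k=\frac{\exp\big(b^*\mathbf M^{-1}b-v_j^*\Sigma_j^{-1}v_j-v_k^*\Sigma_k^{-1}v_k\big)}{\det(\Sigma_k\mathbf M\Sigma_j)}\,.
\]
We have $\mathbf M^{-1}\le\Sigma_j$, $\mathbf M^{-1}\le\Sigma_k$, and $\Sigma_k\mathbf M\Sigma_j=I-\Delta_k\Delta_j$. Expanding $b^*\mathbf M^{-1}b$, we obtain
\begin{equation}\label{mixed}
\EE_0\Lambda_j\Lambda_k\le\frac{\exp\big(2\re v_j^*(I-\Delta_k\Delta_j)^{-1}v_k\big)}{\det(I-\Delta_k\Delta_j)}\,.
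\end{equation}
Call the pair $(j,k)$ {\em good} if $\tr(\Delta_k\Delta_j)+|v_j^*v_k|^2\le(\log N)^{-3}$. The eigenvalues of $\Delta_k\Delta_j$ are nonnegative, and $\|\Delta_k\Delta_j\|^2\le\tr(\Delta_k^2\Delta_j^2)\le\tr(\Delta_k\Delta_j)$. So, by \eqref{sizes}, the right-hand side of \eqref{mixed} is $1+o(1)$ for good pairs. By \eqref{bessel} and \eqref{sizes},
\[
\sum_k\big(\tr(\Delta_k\Delta_j)+|v_j^*v_k|^2\big)=O(\log^2N)\,.
\]
Hence, for each $j$, only $O(\log^5N)$ pairs $(j,k)$ are not good. For those pairs we use $\EE_0\Lambda_j'\Lambda_k'\le N^{1-\gamma}$.

Therefore $\bar\Lambda:=\frac1m\sum_j\Lambda_j'$ satisfies $\EE_0\bar\Lambda\to1$ and
\[
\EE_0\bar\Lambda^2\le1+o(1)+\frac{CN^{1-\gamma}\log^5N}m=1+o(1)\,.
\]
For every test $\phi$, we conclude that
\[
\EE_0\phi+\frac1m\sum_{j=1}^m\EE_j(1-\phi)\ge\EE_0\big[\phi+(1-\phi)\bar\Lambda\big]\ge1-\EE_0|\bar\Lambda-1|\to1\,.\qedhere
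\]
\end{proof}

\subsection{The case $\ell>\pi^2$}

\begin{lemma}\label{lem:superupper}
Assume $L\log N/N\to\ell\in(\pi^2,\infty)$ and $\beta>1-\pi^2/\ell$. Then $\cR_N(L,\exp(N^\beta))\to0$.
\end{lemma}

\begin{proof}
Choose $\gamma$ with $1-\pi^2/\ell<\gamma<\min\{\beta,1\}$, and put $\delta:=\lceil N^\gamma\rceil/N$. Since $\ell(1-\gamma)<\pi^2$, Assumption \ref{ass} holds for a small $\epsilon$. Reject when
\[
|X[q_f]|>e^{\epsilon N\delta/2}\,|X[q_{f+\delta}]|\qquad\mbox{for some }f\in\cG\,.
\]
We work on the event in Lemma \ref{lem:pilot}, noting that $f+\delta\in\cG$. When $\mu=0$,
\[
\frac{|X[q_f]|^2}{|X[q_{f+\delta}]|^2}\le N^4e^{L^2\tau^2+L\delta}=e^{o(N\delta)}\,,
\]
so the test accepts.

Suppose $\rho\ge\exp(N^\beta)$, and let $f\in\cG$ be nearest to $\nu$. Since $N\delta=o(N^\beta)$, both $|Z[q_f]|$ and $|Z[q_{f+\delta}]|$ are at most $|\mu|e^{-\epsilon N\delta}$. By \eqref{q2}, $|q(\nu-f)|\ge1/2$. By \eqref{chi} and \eqref{q1},
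\[
|q(\nu-f-\delta)|\le Ce^{-(\delta-1/N)^2/\tau^2}+e^{-\epsilon N\delta}\le Ce^{-\epsilon N\delta}\,.
\]
So the test rejects.
\end{proof}

\begin{lemma}\label{lem:superlower}
Assume $L\log N/N\to\ell\in(\pi^2,\infty)$ and $0<\beta<1-\pi^2/\ell$. Take $V(x)=L|x|$, $\nu=0$ and $\rho=\exp(N^\beta)$. Then the total variation distance between $\PP_V$ and $\PP_{V,\mu,0}$ tends to $0$.
\end{lemma}

\begin{proof}
The Kullback--Leibler divergence between the two laws is
\[
|\mu|^2\,\one^*\Gamma(e^V)^{-1}\one=\frac{\rho}N\,\sup\big\{|p(0)|^2:\ p\in\cP_N,\ \|p\|_V=1\big\}\,.
\]
Choose $\gamma\in(\beta,1-\pi^2/\ell)$ and put $\delta:=N^{\gamma-1}$. Let $g$ be the $1$-periodic outer function in the upper half-plane with $|g|^2=e^V$ on $\RR$. For $0\le s\le1/4$, the triangle inequality on $\TT$ gives $V(x+s)+V(x-s)\ge2Ls$. By the Poisson formula,
\[
2\log|g(x+i\delta)|=\int_\RR\frac{\delta\,V(x+s)}{\pi(s^2+\delta^2)}ds\ge\int_0^{1/4}\frac{2L\delta s}{\pi(s^2+\delta^2)}ds\ge\frac{2L\delta}\pi\log\frac1{4\delta}\,.
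\]
If $p\in\cP_N$ and $\|p\|_V=1$, then $gp$ has only nonnegative frequencies and unit $L^2$ norm. So $|(gp)(x+i\delta)|\le\delta^{-1/2}$ by the Cauchy--Schwarz inequality. For $j\le N/2$, we get
\[
|c_j(p)|\le e^{2\pi j\delta}\sup_x|p(x+i\delta)|\le\delta^{-1/2}\exp\Big(\pi N\delta-\frac{L\delta}\pi\log\frac1{4\delta}\Big)\le e^{-c'N^\gamma}
\]
for some $c'>0$, because $\ell(1-\gamma)>\pi^2$. The polynomial $e^{i2\pi(N-1)x}\overline{p(x)}$ has the same modulus as $p$, so the bound also holds for $j>N/2$. Hence the divergence is at most $N\exp(N^\beta-2c'N^\gamma)\to0$. Pinsker's inequality finishes the proof.
\end{proof}

Lemmas \ref{lem:size}, \ref{lem:power} and \ref{lem:lower} give part (a) of Theorem \ref{thm:limit}. Lemmas \ref{lem:superupper} and \ref{lem:superlower} give part (b).

\section{Proof of Theorem \ref{thm:thomson}}\label{sec:thomson}

\subsection{Optimality when $L=o(\sqrt N)$}

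Let $W=N^{-1/2}$, $\eta:=N^{-2}e^{-L}$ and $K=\#\{k:\ 1-\lambda_k\le\eta\}$. The case $f=0$ of the next lemma says that the weighted taper keeps the height $\sqrt N$ found in \cite{wu}, even when its leakage is as small as $\eta$.

\begin{lemma}\label{lem:gain}
Assume $L=o(\sqrt N)$. Then $\|\bP e_f\|^2=(1-o(1))N$ uniformly for $|f|\le W/2$, and $K\ge(1-o(1))\sqrt N$.
\end{lemma}

\begin{proof}
The Fourier transform of the uniform distribution on $\{0,\ldots,\lceil4/W\rceil-1\}$ has modulus at most $1/4$ for $|x|\ge W/2$. Let $b$ be the $\lceil\log(N/\eta)\rceil$-fold convolution of this distribution. It is supported on $\{0,\ldots,s\}$ with $s=O((L+\log N)/W)=o(N)$. Let $z\in\RR^N$ be the convolution of $b$ with the indicator of $\{0,\ldots,N-1-s\}$. Then $\|z-\one\|^2\le2s$, and $|e_x^*z|\le\eta$ for $|x|\ge W/2$.

For $|f|\le W/2$, put $z^f:=(z_je^{i2\pi jf})_j$. Since $1-\lambda_k>\eta$ for $k\ge K$,
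\[
\eta\,\|(I-\bP)z^f\|^2\le(z^f)^*(I-\mathbf A)z^f\le\eta^2\,.
\]
Hence $\|(I-\bP)e_f\|\le\sqrt\eta+\sqrt{2s}=o(\sqrt N)$. The vectors $e_{k/N}$ are orthogonal, so
\[
K=\tr\bP\ge\frac1N\sum_{|k|\le NW/2}\|\bP e_{k/N}\|^2=(1-o(1))NW\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:thomson}(a)]
Let $y_f^0$ be the noise part of $y_f$. Its covariance is $\Gamma(e^{V(f+\cdot)})$. A unit vector $v$ in the range of $\bP$ has energy at most $\eta$ outside $[-W,W]$, so
\[
e^{-LW}(1-\eta)\le e^{-V(f)}\,\EE|v^*y_f^0|^2\le e^{LW}+e^{L/2}\eta\,.
\]
Both bounds tend to $1$. Since $K/\log N\to\infty$, the Chernoff bound shows that, with probability tending to $1$,
\[
\|\bP_\perp y_f^0\|^2=(1+o(1))Ke^{V(f)}\qquad\mbox{for all }f\in\cF\,.
\]
When $\mu=0$, it follows from \eqref{Tmatrix} and \eqref{gauss} that the probability of a flag is at most $o(1)+MN^{-r'+o(1)}\to0$.

Now let $\rho\ge r\log N$, and let $f\in\cF$ be nearest to $\nu$. Then $y_f=\mu e_{\nu-f}+y_f^0$ and $\|e_{\nu-f}-\one\|=o(\sqrt N)$. By Lemma \ref{lem:gain} and $\bP_\perp\one=0$, we have $|w^*e_{\nu-f}|=(1-o(1))\sqrt N$ and $\|\bP_\perp e_{\nu-f}\|=o(\sqrt N)$. Therefore
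\[
T(f)\ge(1-o_\PP(1))\frac{\rho}{(1+\sqrt{\rho/K})^2}\ge(1-o_\PP(1))\,r\log N\,,
\]
where we use that the fraction is increasing in $\rho$. Since $r>r'$, the claim follows.
\end{proof}

\subsection{Suboptimality when $L\gtrsim\sqrt N$}

Take $V(x)=L|x|$, and let $W\in(0,1/2)$ and $2\le K\le N$ be arbitrary. Define
\[
\kappa:=\frac{(w^*\one)^2}N\le1\,,\qquad R:=\|\bP_\perp Z\|^2\,,\qquad\bar S:=\frac{\EE R}{K-1}\,.
\]
Thus $\kappa$ is the fraction of the energy of the sinusoid that the weighted taper keeps. The number $\bar S$ is the mean of the test's estimate of the noise level $e^{V(0)}=1$.

\begin{lemma}\label{lem:three}
Put $\Omega:=\sqrt{1+5N^2W^2}$. With an absolute constant $C_0$, we have
\begin{itemize}
\item[(a)] $\bar S\ge1+LK/(8N)$;
\item[(b)] $\kappa\le C_0\sqrt{K/(NW)}$;
\item[(c)] $\bar S\ge N^{-2}e^{L/4-6\Omega}$.
\end{itemize}
\end{lemma}

These bounds explain the scale $\sqrt N$. To lose nothing, the test needs $K\ll N/L$ by (a), $NW\lesssim K$ by (b), and $L\lesssim NW$ by (c).

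\begin{proof}
(a) The function $\sigma(x):=\|\bP_\perp e_x\|^2$ satisfies $0\le\sigma\le N$ and $\int_\TT\sigma=K-1$. Hence $\int_\TT|x|\sigma(x)dx\ge(K-1)^2/(4N)$, and
\[
\EE R=\int_\TT\sigma(x)e^{L|x|}dx\ge K-1+\frac{L(K-1)^2}{4N}\,.
\]
Now use $K-1\ge K/2$.

(b) Since $\kappa\le1$, we may assume $K\le NW/100$. Put $b:=\lceil\sqrt{N/(WK)}\rceil$, so that $2bK\le0.4N$. Consider $K$ vectors of the form $\big((b-|j-j_l|)_+\big)_j$, whose integer centers $j_l$ are spaced $2b$ apart and whose supports lie in $\{j:\ |t_j|\le bK+1\}$. They are orthogonal, both for the usual inner product and for the form \eqref{Hform}. Since $a_j\le N^2/8$, the min-max principle gives
\[
E_{K-1}\le C\Big(\frac{N^2}{b^2}+W^2b^2K^2\Big)\le CKNW\,.
\]
By \eqref{slepianfacts}, $w^*\mathbf Hw\le E_{K-1}$. As $\sin(\pi W)\ge2W$, we obtain $\sum_jt_j^2w_j^2\le Cs^2$, where $s:=\sqrt{KN/W}\ge1$. By the Cauchy--Schwarz inequality,
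\[
\kappa N\le\sum_j\frac1{1+t_j^2/s^2}\cdot\sum_j\Big(1+\frac{t_j^2}{s^2}\Big)w_j^2\le Cs\,.
\]

(c) Write $v:=\vv_1$. By \eqref{slepianfacts}, $v$ is orthogonal to $\one$, so it lies in the range of $\bP_\perp$. With $p(x):=\sum_jv_je^{i2\pi jx}$, Jensen's inequality and Jensen's formula give
\begin{equation}\label{szego}
\EE R\ge\|p\|_V^2\ge\exp\Big(\int_\TT\log|p|^2+\int_\TT V\Big)\ge|v_0|^2e^{L/4}\,.
\end{equation}
It remains to bound the first entry $v_0$ from below.

We have $2\sin^2(\pi W)t_j^2\le5N^2W^2$ and $\sum_ja_j=\sum_jt_j^2$. Testing \eqref{Hform} on the span of $\one$ and $(t_j)_j$ therefore gives $0\le E_1\le\Omega^2$. Summing rows $0,\ldots,j$ of $\mathbf Hv=E_1v$, we get
\[
a_{j+1}(v_{j+1}-v_j)=\sum_{l\le j}\big(2\sin^2(\pi W)t_l^2-E_1\big)v_l\,.
\]
For $j+1\le N/2$, we have $a_{j+1}\ge(j+1)N/4$, and thus
\[
|v_{j+1}|\le|v_j|+\frac\alpha{j+1}\sum_{l\le j}|v_l|\,,\qquad\alpha:=\frac{4\Omega^2}N\,.
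\]
The sequence $z_j:=\sum_k\binom jk\alpha^k/k!$ satisfies this recursion with equality, and $z_0=1$. Hence, for $j\le N/2$,
\[
|v_j|\le|v_0|z_j\le|v_0|e^{2\sqrt{\alpha j}}\le|v_0|e^{3\Omega}\,.
\]
By skew-symmetry, the bound $|v_j|\le|v_0|e^{3\Omega}$ holds for all $j$. As $\|v\|=1$, we get $|v_0|^2\ge e^{-6\Omega}/N$. With \eqref{szego} and $K\le N$, this proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:thomson}(b)]
We first show that, for an absolute constant $c>0$ and all sufficiently large $N$,
\begin{equation}\label{loss}
\bar S/\kappa\ge1+c\min\{\theta,\theta^2\}\,.
\end{equation}
If $NW\le L/200$, then Lemma \ref{lem:three}(c) and $L\gtrsim\sqrt N$ give $\bar S\ge e^{L/8}\ge1+\theta$. Otherwise, put $s:=K/(NW)$. Lemma \ref{lem:three}(a) gives $\bar S\ge1+s\theta^2/1600$. If $2C_0\sqrt s\ge1$, this proves \eqref{loss}, since $\kappa\le1$. If $2C_0\sqrt s<1$, Lemma \ref{lem:three}(b) gives
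\[
\frac{\bar S}\kappa\ge1+\frac1{2C_0\sqrt s}+\frac{\sqrt s\,\theta^2}{1600\,C_0}\ge1+\frac\theta{30\,C_0}\,.
\]
So \eqref{loss} holds in all cases. For the value of $\rho$ in the theorem, it says that $\kappa\rho/\bar S\le\log N\le u$.

Let $T_0$ and $T_1$ be the values of $T(0)$ computed from $Z$ and from $Z+\mu\one$, respectively. Put $\xi:=w^*Z$ and $z:=\mu\,w^*\one$, so that $|z|^2=\kappa\rho$. Since $\bP_\perp\one=0$,
\[
T_0=(K-1)\frac{|\xi|^2}R\qquad\mbox{and}\qquad T_1=(K-1)\frac{|\xi+z|^2}R\,.
\]
The variable $R$ is a sum of independent exponential variables, so it has a log-concave density. By circular symmetry, the phase of $\xi$ is uniform and independent of $R$. By Theorem \ref{thm:classical}(b), the event
\[
\{R\ge\EE R\}\cap\{2\re(\xi\bar z)\le-|\xi||z|\}
\]
has probability at least $1/(3e)$. On this event,
\[
|\xi+z|^2\le|\xi|^2+|z|^2-|\xi||z|\le\max\{|\xi|^2,|z|^2\}\,,
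\]
and hence $T_1\le\max\{T_0,\kappa\rho/\bar S\}\le\max\{T_0,u\}$. So on this event either $T_0>u$ or $T_1\le u$, which proves the claim.
\end{proof}

\end{document}
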